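\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Finite Convergence to Normalized Nash Equilibrium: Exact Criteria and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Weak sharpness and linear conditioning are the standard sufficient conditions for the proximal point algorithm to reach a normalized Nash equilibrium in finitely many steps. We look for conditions that are also necessary. First, we prove that weak sharpness is necessary for every monotone game with a unique normalized equilibrium, and for a class of games with polyhedral equilibrium sets. Next, we give an exact criterion for bilinear zero-sum games, where weak sharpness is not necessary. Our main result is that no verifiable exact criterion exists for monotone games in general: finite termination is undecidable. This holds for a one-parameter family of quadratic games on a fixed box, all having the same segment of equilibria, in which the symmetric part of the game matrix has a single zero eigenvalue. If it has none, the question is decidable. As an application, we obtain a monotone quadratic game in which the lengths of the terminating runs admit no computable bound.
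}

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP), the strategies available to a player depend on the choices of the others. We work with the jointly convex model of Rosen \cite{rosen}. There are $N$ players and a closed convex set $X\subseteq\R^n$. Player $i$ chooses the block $x_i$ of the vector $x=(x_{-i},x_i)$ and faces the problem
\[
\min_{z_i}\ \theta_i(x_{-i},z_i)\quad\text{subject to}\quad (x_{-i},z_i)\in X,
\]
where the loss $\theta_i$ is smooth, and convex in $x_i$. Put $F(x)=(\nabla_{x_i}\theta_i(x))_{i=1}^N$. Every $x^*\in X$ satisfying the variational inequality
\[
\ip{F(x^*)}{y-x^*}\ge0\quad\text{for all }y\in X
\]
is an equilibrium of the game \cite{ffp}. These points are the \emph{normalized Nash equilibria} (NNE), and we denote their set by $X^*$. When $F$ is monotone and $X^*\ne\emptyset$, the proximal point algorithm (PPA) converges to an NNE. Our subject is the question of when it arrives there after finitely many steps.

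Many sufficient conditions are known. Rockafellar \cite{rock} proved finite termination when $-F(x^*)$ is interior to the normal cone of $X$ at $x^*$, and Luque \cite{luque} gave a condition allowing several solutions. Bemporad-Tatarenko \cite{bemporad} recently applied Rockafellar's condition to monotone quadratic games. The weak sharp minima of Burke-Ferris \cite{burke} led to finite termination theorems for variational inequalities \cite{marcotte,homidan}, and linear conditioning plays the same role for equilibrium problems \cite{moudafi,nguyen}. Sultana-Valecha \cite{sv}, whose paper is our starting point, brought both notions to jointly convex games. Assuming that the regularized Nikaido-Isoda function is convex in its first argument, they proved that the two notions are equivalent and force the PPA to terminate. They also estimated the number of steps for quadratic losses.

Much less is known about necessity. The ``if and only if'' termination theorems in \cite{marcotte,homidan} assume weak sharpness and characterize the sequences that terminate. The closest converse we know is due to Bauschke et al.\ \cite[Proposition 3.1]{bdnp} and concerns convex functions of one real variable.

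We prove three results about termination of the PPA from every starting point.
\begin{itemize}
\item If the NNE is unique, or more generally if $X^*$ is a polyhedron on which $F$ is constant, then termination is equivalent to weak sharpness (Theorem \ref{converse}). In particular, the termination theorem of \cite{sv} has a converse under its own hypotheses.
\item For bilinear zero-sum games on polyhedra, termination holds if and only if $X^*$ has full dimension in some face of $X$ (Theorem \ref{skew}).
\item For monotone quadratic games, termination is undecidable (Theorem \ref{main}). This is our main result. It holds for a fixed number of players with intervals as strategy sets, and also for monotone linear complementarity problems. Hence no algorithmically verifiable refinement of weak sharpness or linear conditioning can be both necessary and sufficient.
\end{itemize}
Undecidability is known for piecewise affine and saturated linear systems \cite{kcg,ss,bbkt}, and for replicator dynamics in general matrix games \cite{afp}. Our setting is more rigid. The iteration map is firmly nonexpansive, every run converges, and the equilibrium set is known in advance.

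Section \ref{prelim} fixes the notation and collects basic facts about the PPA. The converse theorem is proved in Section \ref{secconv}, and bilinear zero-sum games are treated in Section \ref{secskew}. Section \ref{secund} contains the undecidability theorem and its consequences.

\section{Preliminaries and Notations}\label{prelim}

For a closed convex set $S$, we write $T_S(x)$, $N_S(x)$, $P_S(x)$ and $d(x,S)$ for the tangent cone, normal cone, projection and distance. Vector inequalities and the positive part $v_+$ are understood coordinatewise, and $\one$ is a vector of ones. The notation $0\le x\perp y\ge0$ means that $x$ and $y$ are nonnegative and orthogonal. We assume throughout that
\begin{itemize}
\item[(A1)] $X\subseteq\R^n$ is nonempty, closed and convex;
\item[(A2)] each $\theta_i$ is continuously differentiable, and convex in $x_i$;
\item[(A3)] $F$ is monotone on $X$, and $X^*\neq\emptyset$.
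\end{itemize}
Then $A=F+N_X$ is maximal monotone and $X^*=A^{-1}(0)$ is closed and convex. We call the game \emph{quadratic} if $X$ is a polyhedron and $F(x)=Mx+q$. In that case $X^*$ is a polyhedron.

For $a>0$, the regularized Nikaido-Isoda function \cite{hk} is
\[
\psi_a(x,y)=\sum_{i=1}^N\big[\theta_i(x)-\theta_i(x_{-i},y_i)\big]-\frac a2\norm{x-y}^2 .
\]

\begin{definition}\cite{marcotte,sv}
The set $X^*$ is weakly sharp if there is $\gamma>0$ such that
\[
\ip{F(x^*)}{h}\ge\gamma\norm h\quad\text{for all }x^*,z\in X^*\text{ and }h\in T_X(z)\cap N_{X^*}(z).
\]
The function $\psi_a$ is linearly conditioned if there is $\gamma>0$ such that $\psi_a(x,P_{X^*}(x))\ge\gamma\,d(x,X^*)$ for all $x\in X$.
\end{definition}

Step sizes $(r_k)$ are \emph{admissible} if $\underline r=\inf_k r_k>0$. Given such step sizes and $x^0\in X$, the PPA used in \cite{sv} determines $x^{k+1}\in X$ by
\[
\psi_a(x^{k+1},z)-\frac1{r_k}\ip{z-x^{k+1}}{x^{k+1}-x^k}\le0\quad\text{for all }z\in X.
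\]
The left side is concave in $z$ and vanishes at $z=x^{k+1}$. By the first-order optimality condition, the requirement is equivalent to
\begin{equation}\label{ppa}
w^{k+1}:=\frac{x^k-x^{k+1}}{r_k}\in A(x^{k+1}).
\end{equation}
Thus the method does not depend on $a$, and it is the classical PPA for $A$.

\begin{definition}
A proximal sequence is a sequence in $X$ satisfying \eqref{ppa} with admissible step sizes. It terminates if $x^k\in X^*$ for some $k$, after which it is constant. The game is finitely convergent if all its proximal sequences terminate.
\end{definition}

The following facts are known; see \cite{rock} for (a) and \cite{bkw} for (c).

\begin{lemma}\label{basic}
Let $(x^k)$ be a proximal sequence.
\begin{itemize}
\item[(a)] It converges to some $\bar x\in X^*$, we have $w^k\to0$, and for every $x^*\in X^*$,
\[
\norm{x^{k+1}-x^*}^2+\norm{x^{k+1}-x^k}^2\le\norm{x^k-x^*}^2 .
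\]
\item[(b)] We have $\norm{w^k}\le d(x^0,X^*)/\underline r$ and $\norm{x^k-\bar x}\le2d(x^k,X^*)$. If $x^{k+1}\in X^*$, then $x^{k+1}=P_{X^*}(x^k)$.
\item[(c)] If the sequence does not terminate, then every cluster point of $(x^k-\bar x)/\norm{x^k-\bar x}$ lies in $T_X(\bar x)\cap N_{X^*}(\bar x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) gives $\norm{x^{k+1}-x^k}\le d(x^k,X^*)\le d(x^0,X^*)$ and $\norm{\bar x-x^*}\le\norm{x^k-x^*}$ for all $x^*\in X^*$. These imply (b). The last inequality can be rewritten as $2\ip{x^k-\bar x}{x^*-\bar x}\le\norm{x^k-\bar x}^2$, which implies (c).
\end{proof}

We also note that the convexity hypothesis of \cite{sv} forces uniqueness.

\begin{lemma}\label{unique}
If $\psi_a(\cdot,y)$ is convex on $X$ for every $y\in X$, then $F$ is strongly monotone on $X$, and hence the NNE is unique.
\end{lemma}

\begin{proof}
At the point $y$, the function $\psi_a(\cdot,y)$ has value $0$ and gradient $F(y)$. Its convexity and (A2) give
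\[
\ip{F(y)}{x-y}\le\psi_a(x,y)\le\ip{F(x)}{x-y}-\frac a2\norm{x-y}^2 .\qedhere
\]
\end{proof}

\section{Necessity of Weak Sharpness and Linear Conditioning}\label{secconv}

Weak sharpness implies finite convergence for every monotone game \cite[Theorem 4.6]{homidan}. Our converse rests on a dichotomy. Under the hypotheses below, a run that starts close to $X^*$ terminates either in one step or not at all.

\begin{theorem}\label{converse}
Suppose that $X^*$ is a polyhedron, for example a single point, and that $F$ is constant on $X^*$. Then the following are equivalent:
\begin{itemize}
\item[(a)] $X^*$ is weakly sharp;
\item[(b)] the game is finitely convergent;
\item[(c)] for some admissible step sizes, the PPA terminates from every $x^0\in X$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (a), and put $z=P_{X^*}(x^k)$. Monotonicity of $A$ gives
\[
\gamma\norm{x^k-z}\le\ip{F(z)}{x^k-z}\le\ip{w^k}{x^k-z},
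\]
so $x^k=z$ as soon as $\norm{w^k}<\gamma$. This proves (b), which clearly implies (c).

Assume (c), and let $\bar F$ be the value of $F$ on $X^*$. For $z\in X^*$, the set $A(z)=\bar F+N_X(z)$ is convex and contains $0$. Let $K(z)$ be the closed cone it generates, and let $\sigma_z(h)=\sup_{w\in A(z)}\ip wh$.

Suppose that $z'$ lies in the relative interior of a face of $X^*$ containing $z$. A linear function maximized over $X$ at $z'$ is constant on that face, so $A(z')\subseteq A(z)$. Since $X^*$ is a polyhedron, there are therefore only finitely many sets $A(z)$ with $z\in X^*$, and
\begin{equation}\label{nested}
K(z')\subseteq K(z)\quad\text{for all }z'\in X^*\text{ sufficiently close to }z.
\end{equation}
If $h\in K(z)$ and $\sigma_z(h)\le0$, then $h$ belongs to $K(z)$ and to its polar, so $h=0$. Since $\sigma_z$ is lower semicontinuous and the unit sphere is compact, we obtain $\gamma>0$ such that
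\begin{equation}\label{support}
\sigma_z(h)\ge\gamma\norm h\quad\text{for all }z\in X^*\text{ and }h\in K(z).
\end{equation}

Run the PPA with the step sizes from (c), starting at $x^0\in X$ with $d(x^0,X^*)<\gamma\underline r$. Suppose that $x^k\notin X^*$ and $x^{k+1}=z\in X^*$ for some $k\ge1$. Then $h=x^k-z=r_kw^{k+1}$ is a nonzero element of $K(z)$. Monotonicity gives $\sigma_z(h)\le\ip{w^k}{h}$, so $\norm{w^k}\ge\gamma$ by \eqref{support}. This contradicts Lemma \ref{basic}(b). As the run terminates, we must have $x^1\in X^*$, and then $x^1=P_{X^*}(x^0)$. We have shown that
\begin{equation}\label{onestep}
y-P_{X^*}(y)\in K(P_{X^*}(y))\quad\text{whenever }y\in X\text{ and }d(y,X^*)<\gamma\underline r .
\end{equation}

Finally, let $z\in X^*$ and $h\in T_X(z)\cap N_{X^*}(z)$. Choose $t_j\downarrow0$ and $h_j\to h$ with $y_j=z+t_jh_j\in X$. Since $P_{X^*}(z+t_jh)=z$, we have $\norm{P_{X^*}(y_j)-z}\le t_j\norm{h_j-h}$. Hence $(y_j-P_{X^*}(y_j))/t_j\to h$, and \eqref{nested} and \eqref{onestep} give $h\in K(z)$. Because $h\in T_X(z)$, we have $\sigma_z(h)=\ip{\bar F}{h}$. Now \eqref{support} yields (a).
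\end{proof}

\begin{corollary}
Suppose that $\psi_a(\cdot,y)$ is convex on $X$ for every $y\in X$. Then finite convergence, weak sharpness of $X^*$ and linear conditioning of $\psi_a$ are equivalent.
\end{corollary}

\begin{proof}
Apply Lemma \ref{unique} and Theorem \ref{converse}. Under this hypothesis the last two properties are equivalent by \cite[Theorem 4.1]{sv}.
\end{proof}

\begin{remark}\label{decidable}
In a quadratic game, the difference of two NNE lies in $\ker(M+M^T)$. Hence Theorem \ref{converse} applies whenever $\ker(M+M^T)\subseteq\ker M$, in particular when $M$ is symmetric or $M+M^T$ is positive definite. For rational data, weak sharpness is a first-order sentence over the real numbers, and such sentences can be decided by an algorithm \cite{tarski}. Finite convergence is therefore decidable for these games.
\end{remark}

\section{Finite Termination for Bilinear Zero-Sum Games}\label{secskew}

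Theorem \ref{converse} does not cover zero-sum games with several equilibria, since $F$ may vary on $X^*$. We now consider quadratic games with $M^T=-M$. This class contains two-player zero-sum games with bilinear losses, and in particular the Lagrangians of linear programs. We use the following theorem of Robinson \cite{robinson}: since the graph of $A$ is a finite union of polyhedra, there is $L>0$ such that
\begin{equation}\label{rob}
d(x,X^*)\le L\norm w\quad\text{whenever }w\in A(x)\text{ and }\norm w\text{ is sufficiently small}.
\end{equation}

\begin{theorem}\label{skew}
Consider a quadratic game with $M^T=-M$, and let $\Phi$ be the smallest face of $X$ containing $X^*$. Then the following are equivalent:
\begin{itemize}
\item[(a)] $\dim X^*=\dim\Phi$;
\item[(b)] the game is finitely convergent;
\item[(c)] for some admissible step sizes, the PPA terminates from every $x^0\in X$.
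\end{itemize}
\end{theorem}

\begin{proof}
Fix $z\in X^*$. We first claim that, if $w\in A(x)$ and $\norm{x-z}+\norm w$ is small enough, then
\begin{equation}\label{orth}
\ip{F(z)}{x-z}=0\quad\text{and}\quad\ip{w}{x-z}=0 .
\end{equation}
Indeed, all constraints active at $x$ are active at $z$, so $N_X(x)$ is orthogonal to $x-z$. This cone contains $w-F(x)$, which is close to $-F(z)$. Since $X$ has finitely many normal cones and they are closed, $N_X(x)$ also contains $-F(z)$. Together with $\ip{M(x-z)}{x-z}=0$, this proves \eqref{orth}.

Assume (a), and suppose that a proximal sequence with limit $z$ does not terminate. Put
\[
d^k=x^k-z,\qquad e^k=\frac{d^k}{\norm{d^k}},\qquad f^k=\frac{w^k}{\norm{w^k}},\qquad\omega_k=\frac{\norm{w^k}}{\norm{d^k}} .
\]
For large $k$, the pair $(e^k,f^k)$ is orthonormal by \eqref{orth}, and $\omega_k\ge1/(2L)$ by \eqref{rob} and Lemma \ref{basic}(b). Let $\phi_k=\arctan(r_k\omega_{k+1})$. The identity $d^k=d^{k+1}+r_kw^{k+1}$ says that $e^k=\cos\phi_k\,e^{k+1}+\sin\phi_k\,f^{k+1}$. In terms of the unit vector $\tilde f^k=-\sin\phi_k\,e^{k+1}+\cos\phi_k\,f^{k+1}$, we get
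\begin{equation}\label{rot}
e^{k+1}=\cos\phi_k\,e^k-\sin\phi_k\,\tilde f^k,\qquad f^{k+1}=\sin\phi_k\,e^k+\cos\phi_k\,\tilde f^k .
\end{equation}
Monotonicity now gives
\[
0\le\ip{w^k-w^{k+1}}{d^k-d^{k+1}}=\norm{d^k}\norm{d^{k+1}}\sin\phi_k\,\big(\omega_k\ip{f^k}{\tilde f^k}-\omega_{k+1}\big).
\]
Hence $\omega_k$ eventually decreases to a positive limit, and $f^k-\tilde f^k\to0$.

By a diagonal argument, choose $k_j\to\infty$ such that $(e^{k_j+i},f^{k_j+i},\phi_{k_j+i})$ converges to some $(\bar e^i,\bar f^i,\bar\phi_i)$ for each $i\ge0$. By \eqref{rot}, all pairs $(\bar e^i,\bar f^i)$ span the same plane $E$. The vectors $\bar e^i$ rotate in $E$ in a fixed direction, through angles between $\arctan(\underline r/(2L))$ and $\pi/2$. They therefore generate $E$ as a convex cone, and Lemma \ref{basic}(c) gives $E\subseteq T_X(z)\cap N_{X^*}(z)$.

Take $0\ne h\in E$. For small $t>0$, both points $z\pm th$ lie in $X$, and hence in the face $\Phi$. By (a), $h$ is parallel to the affine hull of $X^*$. But $\pm h\in N_{X^*}(z)$, so $h$ is also orthogonal to it. This contradiction proves (b), which implies (c).

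Now suppose that (a) fails, and fix any admissible step sizes. Take $z$ in the relative interior of $X^*$. By monotonicity, the face $\Phi_0=\{x\in X:\ip{F(z)}{x-z}=0\}$ contains $X^*$, and so it contains $\Phi$. Choose $x^0\in\Phi\setminus X^*$ close to $z$. By Lemma \ref{basic} and \eqref{orth}, all iterates lie in $\Phi_0$. For each $k$, the function $y\mapsto\ip{F(y)}{x^k-y}$ is affine because $M^T=-M$. It is nonnegative on $X^*$ and vanishes at $z$, so it vanishes on $X^*$. If $x^{k+1}\in X^*$, then \eqref{ppa} gives
\[
\norm{x^k-x^{k+1}}^2\le r_k\ip{F(x^{k+1})}{x^k-x^{k+1}}=0,
\]
and so $x^k\in X^*$. Since $x^0\notin X^*$, the run never terminates, and (c) fails.
\end{proof}

\begin{remark}
Let $\theta_1=-\theta_2=-x_1x_2$ and $X=[-1,1]\times[0,1]$. Then $X^*=[0,1]\times\{0\}$, so the game is finitely convergent. Since $F(0)=0$, the set $X^*$ is not weakly sharp. Thus the constancy of $F$ on $X^*$ cannot be dropped from Theorem \ref{converse}.
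\end{remark}

\subsection{Application to Matrix Games}

Call a row or column of a zero-sum matrix game \emph{essential} if some optimal mixed strategy gives it positive probability.

\begin{corollary}
A zero-sum matrix game, played on a product of two simplices, is finitely convergent if and only if the submatrix formed by its essential rows and columns is constant.
\end{corollary}

\begin{proof}
The face $\Phi$ consists of the pairs of strategies supported on the essential rows and columns. If $\dim X^*=\dim\Phi$, the payoff is constant on a relatively open subset of $\Phi$, and hence on $\Phi$. Conversely, suppose that the submatrix is constant, so that its entries equal the value of the game. By strict complementarity \cite{gt}, each player has an optimal strategy against which every inessential reply does strictly worse than the value. All nearby points of $\Phi$ are then optimal as well, so $\dim X^*=\dim\Phi$.
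\end{proof}

\section{Undecidability of Finite Termination for Games with Quadratic Losses}\label{secund}

We now have verifiable exact criteria when $M$ is symmetric, when $M$ is skew-symmetric, and when $M+M^T$ is positive definite. We show that no such criterion covers all monotone $M$.

Our Turing machines have the tape alphabet $\{0,1\}$. A configuration consists of a state, a head position and an arbitrary two-sided infinite tape. It is \emph{finite} if the tape contains finitely many $1$'s. A machine is \emph{mortal} if it halts from every configuration, and \emph{immortal} otherwise. Hooper \cite{hooper} proved that no algorithm decides whether a given machine is mortal.

By a \emph{pencil} we mean a matrix function $M'+\beta M''$ of $\beta\in[0,1]$, where $M'$ and $M''$ are rational square matrices.

\begin{theorem}\label{main}
There exist an integer $n$ and an $n\times n$ pencil $M=M(\beta)$ such that the $n$-player games $\mathcal G_\beta$ given by
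\[
\theta_i(z)=\tfrac12M_{ii}z_i^2+\sum_{l\ne i}M_{il}z_lz_i,\qquad X=[-1,1]\times[0,1]^{n-1},
\]
have the following properties.
\begin{itemize}
\item[(a)] For every $\beta\in[0,1]$, the matrix $M+M^T$ is positive semidefinite of rank $n-1$, and $X^*=[0,1]\times\{0\}^{n-1}$.
\item[(b)] From a Turing machine $T$ one can compute a rational $\beta=\beta(T)$ with the following property. If $T$ is mortal, then $\mathcal G_\beta$ is finitely convergent. If $T$ is immortal, then some proximal sequence with $r_k\equiv1$ does not terminate.
\item[(c)] For one fixed rational $\beta$, it is undecidable whether the proximal sequence with $r_k\equiv1$ and a given rational starting point terminates.
\end{itemize}
In particular, given a rational $\beta$, it is undecidable whether $\mathcal G_\beta$ is finitely convergent. It is also undecidable whether the PPA with $r_k\equiv1$ terminates from every starting point.
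\end{theorem}

The proof has three stages. We first express immortality as the existence of an orbit of a simple recursion that stays in a box. We then reproduce this recursion, at a geometrically shrinking scale, by proximal steps for a strongly monotone problem. Finally, we add players who turn any departure from the simulation into finite termination.

\subsection{Encoding of Turing Machines}

The first stage uses established ideas. Coding stacks by points of a Cantor set is standard \cite{kcg,ss}, and Blondel et al.\ \cite{bbkt} used Hooper's theorem to study global properties of piecewise affine systems. We give the details because we need a version in fixed dimension with one parameter.

\begin{lemma}\label{machine}
There exist a $d\times d$ pencil $W$, a compact rational box $V\subseteq\R^d_+$ and a computable map $T\mapsto\beta(T)\in\mathbb Q\cap(0,1]$ such that, for $\beta=\beta(T)$, the recursion
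\begin{equation}\label{relu}
v^{k+1}=(Wv^k)_+
\end{equation}
has an orbit staying in $V$ if and only if $T$ is immortal. Moreover, from $T$ and a finite configuration one can compute a rational $v^0\in V$ whose orbit stays in $V$ if and only if $T$ never halts from that configuration.
\end{lemma}

\begin{proof}
\emph{A fixed interpreter.} Let $T$ have states $0,\dots,\ell-1$. For a state $q$ and a scanned symbol $\chi$, let the entry $E_{2q+\chi}$ consist of four bits followed by $1^{q'}0$. The first bit is $0$ exactly when $T$ halts. The other three bits give the written symbol and the move, and $q'$ is the next state. The program of $T$ is the infinite word
\[
\pi=0^\nu1\,E_0E_1\cdots E_{2\ell-1}\,000\cdots,
\]
where $\nu$ is chosen below.

We use a finite automaton $U$, independent of $T$, with four stacks holding infinite binary words. Stack 1 holds the program, stack 2 the state of $T$, and stacks 3 and 4 the two halves of the tape. In an ordinary step, $U$ reads the top letters and either stops, or changes its control state and pushes or pops at most one letter on each stack. In a special \emph{restart} step, it overwrites stack 1 with $\pi$.

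The automaton repeats the following round. It restarts and discards $0^\nu1$ from stack 1. It pops $1^q0$ from stack 2, discarding two entries from stack 1 for each letter $1$. It discards one more entry if the scanned symbol is $1$. If the next entry begins with $0$, it stops. Otherwise it updates the tape stacks as the entry prescribes and places $1^{q'}0$ on top of stack 2.

If $q<\ell$, the round reproduces one step of $T$, including halting. It takes at most $C_0(\nu+|E|)$ steps, where $|E|$ is the total length of the entries and $C_0$ is an absolute constant. If $q\ge\ell$, then $U$ stops. If stack 2 contains only $1$'s, the round never ends. Choose the least $\nu$ with $C_0(\nu+|E|)\le3^\nu$.

\emph{A piecewise affine map.} Code a word $\chi_1\chi_2\cdots$ by $\sum_i2\chi_i3^{-i}$, and let $\beta(T)$ be the code of $\pi$. It is rational, and $0<\beta(T)\le3^{-\nu}$. Pushing $\chi$ is the map $t\mapsto(t+2\chi)/3$, and popping $\chi$ is its inverse. Describe $U$ by $\xi=(\xi_0,\xi_1,\dots,\xi_4,\tau)$, where $\xi_0\in\mathbb N$ is the control state, $\xi_1,\dots,\xi_4$ are the codes of the stacks, and $\tau$ is a timer. A restart sets $\xi_1=\beta$ and $\tau=0$. Every other step adds $\beta$ to $\tau$.

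Put $I_0=[0,\frac13]$ and $I_1=[\frac23,1]$. Consider the disjoint boxes
\[
\{j\}\times I_{\chi_1}\times\dots\times I_{\chi_4}\times[0,1]
\]
for which $U$ does not stop in state $j$ with top letters $\chi_1,\dots,\chi_4$. Enumerate them as $D_i$, and let $D$ be their union. One step of $U$ defines a map $f:D\to\R^6_+$. On $D_i$ it is given by a rational affine function $f_i(\xi,\beta)$.

Let $\beta=\beta(T)$. Start $f$ at the beginning of a round, with a coded configuration of $T$ and with $\tau=0$. By the choice of $\nu$, the timer never exceeds $1$. So the orbit stays in $D$ exactly when $T$ never halts from that configuration.

Conversely, consider any infinite orbit in $D$. A stack value outside the Cantor set arises by pushing a finite word onto a point of $(\frac13,\frac23)$. The orbit never uncovers that point, so we may replace it by $0$ without changing the sequence of boxes visited. We obtain an infinite run of $U$. Since $\beta>0$ and $\tau\le1$, this run contains infinitely many restarts. From the first restart on, it simulates an infinite run of $T$.

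\emph{Reduction to \eqref{relu}.} Let $d_\infty$ denote distance in the maximum norm. For a large integer $\Lambda$, we have $D\subseteq[0,\Lambda]^6$, and the coordinatewise minimum
\[
\hat f(\xi)=\min_i\big(f_i(\xi,\beta)+\Lambda\,d_\infty(\xi,D_i)\one\big)
\]
agrees with $f$ on $D$ for all $\beta\in[0,1]$. Put
\[
G(\xi,\eta)=\big(\hat f(\xi)_+,\,d_\infty(\xi,D)\big),\qquad V_0=[0,\Lambda]^6\times\{0\}.
\]
The infinite orbits of $G$ in $V_0$ are exactly the infinite orbits of $f$ in $D$, with a zero coordinate appended.

The map $G$ is nonnegative and is built from rational affine maps, maxima and minima. Using $\max(s,t)=s+(t-s)_+$ and $s=s_+-(-s)_+$, we can write $G=G_L\circ\dots\circ G_1$ with $G_i(v)=(B_iv+b_i)_+$. The coefficients are rational, and $\beta$ occurs only in $b_1$, affinely. For $1\le i<L$, choose a compact nonnegative rational box $V_i$ containing $G_i(V_{i-1})$ for all $\beta\in[0,1]$. Let $V=\{1\}\times V_0\times\dots\times V_{L-1}$, and let $W$ send $(\lambda,v_0,\dots,v_{L-1})$ to
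\[
(\lambda,\ B_Lv_{L-1}+\lambda b_L,\ B_1v_0+\lambda b_1,\ \dots,\ B_{L-1}v_{L-2}+\lambda b_{L-1}).
\]
When $\lambda=1$, every $L$ steps of \eqref{relu} apply $G$ to the block $v_0$. So an orbit in $V$ yields an orbit of $G$ in $V_0$. Conversely, for $v_0\in V_0$, start \eqref{relu} at
\[
(1,\ v_0,\ G_1v_0,\ \dots,\ G_{L-1}\cdots G_1v_0)\in V.
\]
At time $k$ the block with index $0$ equals $G^{\lceil k/L\rceil}(v_0)$. This orbit stays in $V$ if and only if the $G$-orbit of $v_0$ stays in $V_0$. Both assertions follow, since finite configurations have rational codes.
\end{proof}

\subsection{Simulation by Proximal Steps}

A proximal step for a matrix $Q$ on the nonnegative orthant reads
\begin{equation}\label{inner}
0\le x^{k+1}\ \perp\ x^{k+1}-x^k+r_kQx^{k+1}\ge0 .
\end{equation}
Given a cone $C$, we call a solution $(x^k)_{k\ge0}$ of \eqref{inner} with positive step sizes \emph{confined} if $x^k\in C\setminus\{0\}$ for all $k$.

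To simulate \eqref{relu}, we pass its state around a ring of six registers controlled by a rotating clock. A register is loaded with a small multiple of the next state, amplified in the following step, and then erased. The small loading factor allows $Q$ to be positive definite.

\begin{lemma}\label{simulate}
Let $W$ and $V$ be as in Lemma \ref{machine}. There exist an $m\times m$ pencil $Q$, a rational polyhedral cone $C\subseteq\R^m_+$, a rational vector $\sigma\ge0$, and maps $\iota=\iota_\beta:V\to C\setminus\{0\}$, whose values are rational and computable for rational data, such that for all $\beta\in[0,1]$:
\begin{itemize}
\item[(a)] $\ip{Qx}{x}\ge\norm x^2$ for all $x$. The vector $g=Q^T\sigma$ has positive entries and does not depend on $\beta$.
\item[(b)] If a confined sequence exists, then \eqref{relu} has an orbit in $V$. If the sequence starts at a positive multiple of $\iota(v)$, then the orbit of $v$ stays in $V$.
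\item[(c)] If the orbit of $v$ stays in $V$, then there is a confined sequence with $r_k\equiv1$ and $x^0=\iota(v)$ such that $\ip{\sigma}{x^k-x^{k+1}}=\ip{g}{x^{k+1}}$ for all $k$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Construction.} The matrix
\[
R=\frac13\begin{pmatrix}2&-1&2\\2&2&-1\\-1&2&2\end{pmatrix}
\]
is a rotation through $\pi/3$ about the axis $\one$. The points $c_j=R^j(3,2,1)^T$, $j\in\mathbb Z_6$, are the six permutations of $(1,2,3)$. They form a regular hexagon, with $\ip{c_i}{c_j}=12+2\cos\frac{(i-j)\pi}{3}$. Hence the linear forms
\[
\ell_j(c)=3\ip{c_j}{c}-\tfrac{41}{6}\one^Tc,\qquad h_j(c)=\tfrac92\one^Tc-\ip{c_{j-1}+c_j}{c}
\]
satisfy
\begin{equation}\label{forms}
\begin{aligned}
&\ell_j(c_j)=1, &&\ell_j(c_i)\le-2\ \text{ for }i\ne j,\\
&h_j(c_{j-1})=h_j(c_j)=0,\quad &&h_j(c_i)\ge3\ \text{ for }i\notin\{j-1,j\}.
\end{aligned}
\end{equation}
Choose a rational $\epsilon\in(0,1]$ with $\epsilon\norm W\le\frac12$ for all $\beta\in[0,1]$, and an integer $\Gamma\ge\max_{v\in V}\norm v$. Put $\Lambda=1+2d\Gamma$ and $\kappa=8/\epsilon$.

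The variables are $y=(c,t,\xi,b)$, where $c\in\R^3$, $t=(t_j)_{j\in\mathbb Z_6}\in\R^6$, $\xi=(\xi_j)_{j\in\mathbb Z_6}\in(\R^d)^6$ and $b\in\R$. Write $\mu(y)=\one^Tt+\sum_j\one^T\xi_j$, and define a pencil $P$ by
\begin{align*}
(Py)_c&=R^Tc, & (Py)_{\xi_j}&=\epsilon\xi_j-\epsilon^2W\xi_{j-1}+\Gamma h_j(c)\one,\\
(Py)_{t_j}&=t_j-\ell_j(c), & (Py)_b&=2b+\mu(y)-\Lambda\one^Tc .
\end{align*}
Let $Q=\kappa P-I$ and $\ip\sigma y=3\Lambda\one^Tc+b$. Then
\[
\ip gy=\ip{\sigma}{Qy}=(2\kappa-3)\Lambda\one^Tc+\kappa\mu(y)+(2\kappa-1)b,
\]
so $g$ is positive and independent of $\beta$.

Let $Y_j$ be the box on which $c=c_j$, $t$ is the $j$-th unit vector, $\xi_j\in V$, $\xi_{j+1}\in[0,\Gamma]^d$, the other four registers $\xi_i$ vanish, and $0\le b\le6\Lambda$. Let $Y$ be the convex hull of the six boxes, and let $C$ be the cone generated by $Y$. On $Y$ we have $\one^Tt=1$, $c=\sum_jt_jc_j$ and $0\le\mu\le\Lambda$. A point of $Y$ with $t_j=1$ belongs to $Y_j$. Let $\iota(v)$ be the point of $Y_0$ with $\xi_0=v$, $\xi_1=\epsilon(Wv)_+$ and $b=0$.

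\emph{Proof of (b).} Write a confined sequence as $x^k=\lambda_ky^k$ with $\lambda_k>0$ and $y^k\in Y$. The $c$-block of $x^{k+1}$ is positive, so the three corresponding rows on the right of \eqref{inner} vanish. Adding them gives $\lambda_k=(1-r_k+r_k\kappa)\lambda_{k+1}$. Write $y=y^k$, $y^+=y^{k+1}$ and $\rho=r_k\kappa/(1-r_k+r_k\kappa)>0$. Then \eqref{inner} becomes
\begin{equation}\label{scaled}
0\le y^+\ \perp\ (1-\rho)y^++\rho Py^+-y\ge0 .
\end{equation}
If $t_j^+>0$, then \eqref{scaled} and \eqref{forms} give
\[
t_j^+=t_j+\rho\,\ell_j(c^+)\le t_j+\rho\,(3t_j^+-2).
\]
Summing over the set $J$ of such indices, we get $1\le1+\rho(3-2|J|)$. Thus $|J|=1$. It follows that for every $k\ge1$ the point $y^k$ lies in one of the boxes, say $Y_{j(k)}$.

Now let $y\in Y_i$ and $y^+\in Y_j$. The $c$-rows of \eqref{scaled} give $c_i=(1-\rho)c_j+\rho c_{j-1}$. No three vertices of the hexagon are collinear and $\rho\ne0$, so $\rho=1$ and $i=j-1$. In particular, $\xi_{j-1}^+=0$ and $\xi_{j+1}=0$. Also $h_j(c^+)=h_{j+1}(c^+)=0$. The rows of $\xi_j$ and $\xi_{j+1}$ therefore give
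\[
\epsilon\xi_j^+=\xi_j,\qquad\xi_{j+1}^+=\epsilon(W\xi_j^+)_+ .
\]
Hence the points $v^k=\xi^k_{j(k)}\in V$ satisfy \eqref{relu} for $k\ge2$. If $y^0=\iota(v)$, they do so for all $k\ge0$, with $v^0=v$.

\emph{Proof of (c).} Let $(v^k)$ be the orbit of $v$. Reading subscripts modulo $6$, define $y^k\in Y_k$ by $\xi^k_k=v^k$, $\xi^k_{k+1}=\epsilon v^{k+1}$, $b^0=0$ and
\[
2b^{k+1}=b^k+6\Lambda-\mu(y^{k+1}).
\]
This keeps $b^k$ in $[0,6\Lambda]$. We examine $\zeta=Py^{k+1}-y^k$ block by block.
\begin{itemize}
\item It vanishes in the blocks $c$, $b$, $t_{k+1}$ and $\xi_{k+1}$.
\item In the block $\xi_{k+2}$ it equals $\epsilon^2\big((Wv^{k+1})_+-Wv^{k+1}\big)$. This is nonnegative and orthogonal to $\xi^{k+1}_{k+2}=\epsilon(Wv^{k+1})_+$.
\item In all other blocks $y^{k+1}$ vanishes. By \eqref{forms}, the remaining $t$-entries of $\zeta$ are at least $2-1$, and the remaining $\xi$-entries are at least $3\Gamma-\Gamma/2-\Gamma$.
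\end{itemize}
Thus $x^k=\kappa^{-k}y^k$ satisfies \eqref{inner} with $r_k=1$. Since $\sigma$ is supported on the blocks $c$ and $b$, we have $\ip\sigma\zeta=0$, which is the identity in (c).

\emph{Proof of (a).} It remains to arrange positive definiteness, which we do by rescaling. In the order $c,(t,\xi),b$, the matrix $P$ is block lower triangular. The symmetric part of each diagonal block is at least $\frac\epsilon2I$. Let $\Delta$ multiply these three groups of variables by $1$, $\vartheta$ and $\vartheta^2$. For a small rational $\vartheta>0$, the symmetric part of $\Delta P\Delta^{-1}$ is at least $\frac\epsilon4I$ for all $\beta\in[0,1]$. Then that of $\Delta Q\Delta^{-1}$ is at least $I$. Replace $Q,C,\iota,\sigma,g$ by $\Delta Q\Delta^{-1},\Delta C,\Delta\iota,\Delta^{-1}\sigma,\Delta^{-1}g$. A positive diagonal change of variables preserves \eqref{inner}, so all the other properties persist.
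\end{proof}

\subsection{Proof of the Undecidability Theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Take $Q,C,\sigma,g,\iota$ from Lemma \ref{simulate}. Write $C=\{x:Hx\le0\}$ with a rational matrix $H$. By adding a row, we may assume that the first row of $H$ is zero.

The strategy vector is $z=(u,x,p)$, where $u\in[-1,1]$, $x\in[0,1]^m$, and $p$ has one coordinate in $[0,1]$ for each row of $H$. For a small rational $\delta>0$, put
\[
s=u+\delta\ip\sigma x,\qquad\alpha=\delta^2\ip\sigma g>0,
\]
and define the pencil $M$ by
\begin{equation}\label{M}
\begin{aligned}
(Mz)_u&=-\delta\ip gx-\delta\one^Tp,\\
(Mz)_x&=Qx+\delta s\,g,\\
(Mz)_p&=\alpha p+\delta s\one-\delta^2Hx .
\end{aligned}
\end{equation}
The game $\mathcal G_\beta$ has $F(z)=Mz$.

\emph{Step 1: monotonicity and equilibria.} The terms containing $u$ cancel in $\ip{Mz}{z}$, leaving
\[
\ip{Mz}{z}=\ip{Qx}{x}+\ip\sigma g\norm{\delta p}^2+\delta^2\ip\sigma x\big(\ip gx+\one^Tp\big)-\delta^2\ip{Hx}{p}.
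\]
The last two terms are $O(\delta)(\norm x^2+\norm{\delta p}^2)$. Fix $\delta$ so small that this form is positive definite in $(x,p)$ for all $\beta\in[0,1]$, and so small that $g\ge\alpha\sigma$. Then $M+M^T$ is positive semidefinite of rank $n-1$. In particular, $M_{ii}\ge0$, so (A2) holds.

If $z\in X^*$, testing the variational inequality at $0$ gives $\ip{Mz}{z}\le0$, so $x=0$ and $p=0$. Since $M(u,0,0)=\delta u\,(0,g,\one)$, the point $(u,0,0)$ is an NNE exactly when $u\ge0$. This proves (a).

\emph{Step 2: a nonterminating run converges to the origin.} Let $z^k=(u^k,x^k,p^k)$ be a nonterminating proximal sequence with arbitrary admissible step sizes, and let $(\bar u,0,0)$ be its limit. Suppose that $\bar u>0$. For large $k$, the point $z^*=(u^k,0,0)$ lies in $X^*$, and monotonicity gives
\[
\ip{w^k}{z^k-z^*}\ge\ip{Mz^*}{z^k-z^*}=\delta u^k\big(\ip{g}{x^k}+\one^Tp^k\big)\ge\gamma\norm{z^k-z^*},
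\]
with $\gamma>0$ independent of $k$. Since $w^k\to0$, we get $z^k=z^*$ for large $k$, a contradiction. Hence $z^k\to0$.

After discarding finitely many terms, we have $\norm{z^k}<1$ for all $k$. By Lemma \ref{basic}(a), nothing has to be discarded if $\norm{z^0}<1$.

\emph{Step 3: a nonterminating run yields a confined sequence.} Only the constraints $x\ge0$ and $p\ge0$ can now be active. Thus the vector
\begin{equation}\label{slack}
z^{k+1}-z^k+r_kMz^{k+1}
\end{equation}
is nonnegative, has zero $u$-component, and is orthogonal to $z^{k+1}$. The $u$-row shows that $u^k$ is nondecreasing. Since $u^k\to0$, we have $u^k\le0$ for all $k$. From \eqref{M} and $g\ge\alpha\sigma$ we obtain, for $z\in X$,
\[
(Mz)_u\le\alpha(u-s),\qquad(Mz)_u+\delta\ip{\sigma}{(Mz)_x}=\alpha s-\delta\one^Tp .
\]
Let a hat denote multiplication of the $k$-th term by $\prod_{i<k}(1+\alpha r_i)$. Put $\omega_k=r_k/(1+\alpha r_k)$, so that $\inf_k\omega_k>0$. The nonnegativity of \eqref{slack} and of $\sigma$ gives
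\begin{align}
\hat u^{k+1}&\ge\hat u^k+\omega_k\alpha\,\hat s^{k+1},\label{U}\\
\hat s^{k+1}&\ge\hat s^k+\omega_k\delta\,\one^T\hat p^{k+1},\label{S}\\
\hat p^{k+1}&\ge\hat p^k-\omega_k\delta\,\hat s^{k+1}\one+\omega_k\delta^2H\hat x^{k+1}.\label{Pp}
\end{align}
By \eqref{S}, the sequence $\hat s^k$ is nondecreasing. If it were ever positive, \eqref{U} would force $\hat u^k\to+\infty$, contrary to $u^k\le0$. So $\hat s^k\le0$ for all $k$, and \eqref{S} gives $\sum_k\one^T\hat p^k<\infty$.

Since the first row of $H$ is zero, \eqref{Pp} shows that the first coordinate of $\hat p^k$ is nondecreasing. It is also nonnegative and summable, so it vanishes for all $k$. The same row of \eqref{Pp} then gives $\hat s^{k+1}\ge0$. Hence $s^k=0$ for $k\ge1$.

Now \eqref{S} gives $p^k=0$ for $k\ge2$, and then \eqref{Pp} gives $Hx^k\le0$ for $k\ge2$. For these $k$ we have $x^k\ne0$, since otherwise $z^k=0\in X^*$. As $s^{k+1}=0$, the conditions on the $x$-rows of \eqref{slack} are exactly \eqref{inner}. Therefore $(x^k)_{k\ge2}$ is confined. If $s^0=0$ and $x^0\in C\setminus\{0\}$, the same argument shows that the whole sequence $(x^k)_{k\ge0}$ is confined.

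\emph{Step 4: an orbit in $V$ yields a nonterminating run.} For $v\in V$, put
\[
z(v)=\lambda\big(-\delta\ip{\sigma}{\iota(v)},\ \iota(v),\ 0\big),
\]
where $\lambda$ is the largest of the numbers $1,\frac12,\frac14,\dots$ for which $\norm{z(v)}<1$. Suppose that the orbit of $v$ stays in $V$. Take $(x^k)$ from Lemma \ref{simulate}(c), and set $z^k=\lambda(-\delta\ip{\sigma}{x^k},x^k,0)$. Then $s^k=0$.

Consider \eqref{slack} with $r_k=1$. Its $u$-component vanishes by the identity in Lemma \ref{simulate}(c). Its $x$-component is nonnegative and orthogonal to $x^{k+1}$ by \eqref{inner}. Its $p$-component is $-\lambda\delta^2Hx^{k+1}\ge0$. So \eqref{slack} is orthogonal to $z^{k+1}$, and monotonicity of $M$ gives $\norm{z^{k+1}}\le\norm{z^k}$. Hence $z^k\in X$ for all $k$, and $(z^k)$ is the proximal sequence with $r_k\equiv1$ starting at $z(v)$. It does not terminate, since $x^k\neq0$.

\emph{Step 5: conclusion.} Let $\beta=\beta(T)$. If some proximal sequence does not terminate, then Step 3 and Lemma \ref{simulate}(b) give an orbit of \eqref{relu} in $V$. By Lemma \ref{machine}, $T$ is immortal. If $T$ is immortal, then Lemma \ref{machine} and Step 4 give a nonterminating sequence with $r_k\equiv1$. This proves (b).

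For (c), fix a machine $T$ whose halting problem on finite configurations is undecidable, and let $\beta=\beta(T)$. Given a finite configuration, compute $v^0$ as in Lemma \ref{machine}, and then the rational point $z(v^0)$. By Step 4, the last sentence of Step 3 and Lemma \ref{simulate}(b), the run from $z(v^0)$ with $r_k\equiv1$ fails to terminate exactly when the orbit of $v^0$ stays in $V$. So it terminates if and only if $T$ halts from the given configuration.
\end{proof}

\begin{remark}
By Remark \ref{decidable}, the rank $n-1$ in Theorem \ref{main} cannot be raised to $n$. The proof also applies to $X=[-1,\infty)\times\R_+^{n-1}$, with $X^*$ a ray. After a translation this is a monotone linear complementarity problem, so finite termination of the PPA is undecidable for that class too. We have not tried to make $n$ small.
\end{remark}

\subsection{Application to Convergence Criteria and Step Estimates}

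For quadratic games, weak sharpness, linear conditioning, linear error bounds for gap functions, and the conditions of Rockafellar and Luque are all first-order formulas in the data. That is, they can be written with polynomial inequalities with rational coefficients, logical connectives, and quantifiers over real variables. Under weak sharpness with modulus $\gamma$, the number of steps is at most $1+d(x^0,X^*)^2/(\gamma\underline r)^2$ \cite{homidan,sv}. Neither kind of statement can cover all cases of finite termination.

\begin{corollary}
\begin{itemize}
\item[(a)] No first-order formula in the entries of $M$ characterizes the finitely convergent games among the monotone games with $F(z)=Mz$ on the box of Theorem \ref{main}.
\item[(b)] There is a monotone quadratic game with rational data for which no computable function of the rational starting point bounds the lengths of all terminating runs with $r_k\equiv1$.
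\end{itemize}
\end{corollary}

\begin{proof}
A formula as in (a) could be evaluated at $M(\beta(T))$ by Tarski's algorithm \cite{tarski}. This would decide mortality. For (b), take the game of Theorem \ref{main}(c). Each iterate is the unique solution of an affine variational inequality with rational data on a box, so it is rational and can be computed exactly. Given a computable bound, we could decide termination by performing that many steps.
\end{proof}

\end{document}
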